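# Sharp Sample Size Thresholds for the Relative MISE in Copula Density Estimation with Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many observations are needed to estimate the density of $d$ positive variables with a parametric copula and nonparametric marginals, as $d\to\infty$. The criterion is the mean integrated squared error (MISE) divided by $\int f^2$. The copula is equicorrelated Gaussian, Clayton or Gumbel-Hougaard, with fixed positive dependence. Over a smooth class of marginals with the tail behaviour of the inverse Gaussian law, the minimax risk falls from one to zero when $\log n$ crosses an explicit threshold. The threshold is $3\rho d/4$ for the Gaussian copula with correlation $\rho$, and $d$ for the Clayton copula. For the Gumbel-Hougaard copula with Kendall's tau $\tau$ it is $\frac12d^{\tau}\{\log d/(1-\tau)\}^{1-\tau}$. The lower bound holds even if the copula is known, and a trimmed gamma kernel estimator attains it. In contrast, polynomially many observations suffice under independence, or for the $L_1$ error.

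**Keywords:** Copula, curse of dimension, gamma kernel, growing dimension, Kendall's tau, minimax lower bound

**JEL Classification:** C13, C14

## 1 Introduction

Density estimation for positive multivariate data faces two obstacles. Symmetric kernels are biased at the edge of the support, and fully nonparametric methods need very large samples when there are many variables. The gamma kernel of Chen (2000) addresses the first. Liebscher (2005) addresses the second by combining a parametric copula with kernel estimators of the marginals. Bouezmarni and Rombouts (2007) join the two ideas. For bounded Lipschitz copula densities they obtain a MISE of order $n^{-4/5}$ in every dimension, and conclude that their estimator escapes the curse of dimension. Nagler and Czado (2016) obtain pointwise rates that do not depend on the dimension for simplified vine copulas.

These results keep the dimension $d$ fixed, so they do not say how the required sample size grows with $d$. For ordinary kernel estimators that question goes back to Epanechnikov (1969), who divides the MISE by $\int f^2$ to compare dimensions. Scott and Wand (1991) find that absolute error calls for much smaller samples than squared error. McDonald (2017) gives minimax bounds in growing dimension for smoothness classes without further structure. Biroli and Mézard (2024) study kernel estimators with $n$ exponential in $d$, and point out that squared error can be dominated by atypical samples. These papers concern fully nonparametric estimation, where a function of $d$ variables is unknown. With a known copula only $d$ functions of one variable are unknown, and one expects a polynomial sample size to be enough.

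This paper shows that the expectation fails for the relative MISE. We treat the equicorrelated Gaussian, Clayton and Gumbel-Hougaard copulas with fixed positive dependence. The marginals range over smooth classes with exponential upper tails, in which $-\log F(x)$ grows like a power of $1/x$ at zero. We find the logarithm of the required sample size, including its leading constant. Below the threshold, no estimator does asymptotically better in the minimax sense than the zero function. Above it, a trimmed version of the Bouezmarni-Rombouts estimator is consistent. We know of no earlier superpolynomial lower bound for these models.

The cause is the boundary of the support. Under positive dependence all coordinates are occasionally small together, and they are then confined to a tiny cube at the origin. This event has negligible probability but carries almost all of $\int f^2$. For the same reason, a superpolynomial lower bound holds along a subsequence of dimensions around a much wider range of marginals. The phenomenon depends on the loss: over our classes the $L_1$ error tends to zero with polynomially many observations.

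Section 2 defines the model and the estimator. Section 3 states the thresholds, and Section 4 gives a finite sample risk bound. Section 5 applies the results to inverse Gaussian marginals, and Section 6 closes the paper. All propositions are proved in the appendix.

## 2 Semiparametric model and estimator

We observe $n$ independent vectors $(X_i^1,\dots,X_i^d)$ in $(0,\infty)^d$ with density

$$f(x)=\gamma_\tau(F_1(x_1),\dots,F_d(x_d))\prod_{j=1}^d f_j(x_j). \tag{1}$$

The copula density $\gamma_\tau$ is indexed by the pairwise Kendall's tau $\tau\in(0,1)$. It belongs to one of three families:

- the Gaussian copula with all correlations equal to $\rho=\sin(\pi\tau/2)$;
- the Clayton copula $\varphi(\sum_j\varphi^{-1}(u_j))$, with $\varphi(s)=(1+s)^{-1/\theta}$ and $\theta=2\tau/(1-\tau)$;
- the Gumbel-Hougaard copula, of the same form, with $\varphi(s)=\exp(-s^\alpha)$ and $\alpha=1-\tau$.

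Let $\|\cdot\|$ be the $L_2$ norm. The relative MISE of an estimator $\hat f$ is

$$R(\hat f,f)=E\|\hat f-f\|^2/\|f\|^2.$$

It does not depend on the units of measurement, and it equals one for $\hat f=0$.

Every marginal $F$ in this paper has a continuous positive density on $(0,\infty)$. We describe it by the function $m$ defined through

$$t=-\log F(x),\qquad m(t)=\frac{F'(x)}{F(x)},\qquad\text{so that}\quad x(t)=\int_t^\infty\frac{ds}{m(s)}. \tag{2}$$

This is a rescaling of the density-quantile function of Parzen (1979). Conversely, a continuous positive $m$ defines such a marginal whenever $1/m$ is integrable at infinity and not at zero.

For the estimator, fix a compact interval $J\subset(0,1)$ containing $\tau$. Let $\hat\tau$ be the sample Kendall's tau of the first two variables, projected on $J$. For $\eta\in(0,1/2]$, take the bandwidth $b=n^{-\eta}$ and the trimming level $p=n^{\eta-1}$. Let $F_{nj}$ be the empirical distribution functions, and let

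$$\hat f_j(x)=\frac1n\sum_{i=1}^n\frac{(X_i^j)^{x/b}\exp(-X_i^j/b)}{b^{x/b+1}\Gamma(x/b+1)}$$

be the gamma kernel estimators. We set

$$\hat f_{sp}(x)=\gamma_{\hat\tau}(F_{n1}(x_1),\dots,F_{nd}(x_d))\prod_{j=1}^d\hat f_j(x_j) \tag{3}$$

if $p\le F_{nj}(x_j)\le1-p$ and $x_j\le n$ for all $j$, and $\hat f_{sp}(x)=0$ otherwise. Apart from the trimming and the choice of $b$, this is the estimator of Bouezmarni and Rombouts (2007).

## 3 Convergence properties

Fix $\kappa>1$ and $K>0$. The class $\mathcal M(\kappa,K)$ consists of the marginals for which

$$m(t)=t(1+t)^{\kappa-1}e^{h(t)},$$

where $h$ is continuously differentiable and satisfies the following conditions for all $t>0$.

**Assumptions on the marginals**

**M1.** $|h(t)|\le K$ and $|th'(t)|\le K$.

**M2.** The limit $h(\infty)$ exists and $|h(t)-h(\infty)|\le K/\log(e+t)$.

Under M1 the upper tail is of exponential type, and $-\log F(x)$ is of order $x^{-1/(\kappa-1)}$ near zero. Condition M2 makes the lower tail regular enough for the threshold to have a constant that is free of $K$. Inverse Gaussian laws correspond to $\kappa=2$; see Section 5.

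Fix the copula family and $\tau$. Let $\mathcal F_d$ be the set of densities (1) whose marginals, which may differ from each other, lie in $\mathcal M(\kappa,K)$. The appendix shows that each of these densities is bounded, hence square integrable. Define

$$L_d=\begin{cases}\dfrac{(2\kappa-1)\rho}{4}\,d&\text{(Gaussian)},\\[2mm] \dfrac{\kappa}{2}\,d&\text{(Clayton)},\\[2mm] \dfrac12\{(\kappa-1)d\}^{\tau}\left(\dfrac{\log d}{1-\tau}\right)^{1-\tau}&\text{(Gumbel-Hougaard)}.\end{cases}$$

In this section $d\to\infty$ and $n$ depends on $d$. The first proposition applies to all estimators, including those that know the copula.

**Proposition 1. Lower bound on the sample size**

*Let $0<\delta<1$. If $\log n\le(1-\delta)L_d$, then*

$$\inf_{\hat f}\sup_{f\in\mathcal F_d}R(\hat f,f)\longrightarrow1.$$

*The bound is local. For any $F_0\in\mathcal M(\kappa,K_0)$ with $K_0<K$, the supremum may be restricted to two members of $\mathcal F_d$. The first has all marginals equal to $F_0$. The marginals of the second satisfy $|m_0/m_j-1|\le(\log d)^{-2}$.* ■

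The second proposition shows that $L_d$ is exact. The estimator does not use $\kappa$, $K$ or the true value of $\tau$ in $J$.

**Proposition 2. Attainment of the bound by $\hat f_{sp}$**

*Let $\delta>0$ and $\eta=1/\log\log n$. If $\log n\ge(1+\delta)L_d$, then*

$$\sup_{f\in\mathcal F_d}R(\hat f_{sp},f)\longrightarrow0.$$ ■

Proposition 1 also limits the constants in convergence rates. If some estimator satisfies $\sup_{\mathcal F_d}R\le C(d)n^{-r}$ for all $n$, with $r>0$ fixed, then $\log C(d)\ge(r-o(1))L_d$.

**Remark 1.** *Marginals with a power law at zero cannot be used in this problem. Suppose $F_j(x)\ge cx^k$ near zero for all $j$, as for gamma or truncated normal laws. Then $\|f\|=\infty$ for all large $d$. Indeed, $\|f\|^2\ge P(X\in[0,x]^d)^2x^{-d}$. As $u\to0$, the copula at $(u,\dots,u)$ is at least $u^{a+o(1)}$, with $a=1/\rho$, $1$ and $d^{\alpha}$ in the three families. The bound therefore diverges as $x\to0$ once $d>2ka$.*

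**Remark 2.** *Bouezmarni and Rombouts (2007) use the Gaussian and Gumbel-Hougaard copulas in their simulations, but their assumption P1 requires a bounded Lipschitz copula density. None of the three families has one. This does not explain the lower bound. Proposition 1 holds with the same $L_d$ for a sequence of known copulas whose densities are positive and infinitely differentiable on the closed cube. Their bounds and Lipschitz constants depend on $d$. The construction is in the appendix.*

The next proposition drops M1 and M2. It places no condition on the shape of the marginal near zero, apart from the square integrability needed to define the risk.

**Proposition 3. General positive marginals**

*Let $F_0$ have a continuous positive density on $(0,\infty)$ and a hazard rate that is bounded as $x\to\infty$. Let $f^0$ be the density (1) with all marginals $F_0$, and suppose $\|f^0\|<\infty$ for every $d$. There are a constant $c>0$, depending only on the copula family and $\tau$, and an infinite set of dimensions along which the following holds.*

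*Suppose $\log n\le cd$ (Gaussian, Clayton) or $\log n\le d^{\,c}$ (Gumbel-Hougaard). For every fixed $\varepsilon\in(0,1/2]$ there is a density $f^1$, with the same copula and with marginals satisfying $|m_0/m_j-1|\le\varepsilon$, such that*

$$\inf_{\hat f}\max_{k=0,1}R(\hat f,f^k)\longrightarrow1.$$ ■

In Proposition 3 we claim neither a matching upper bound nor a uniform smoothness bound for the marginals of $f^1$.

## 4 Finite sample properties

Let $Q$ be the probability measure with density $f^2/\|f\|^2$, and let

$$D=\{x:\ 2p\le F_j(x_j)\le1-2p\ \text{ for all }j\}.$$

The next bound splits the risk into a smoothing error, which is polynomial in $d$, and the share of $\int f^2$ that lies outside $D$.

**Proposition 4. Finite sample risk of $\hat f_{sp}$**

*There is a constant $C_0$, depending only on the family, $J$, $\kappa$ and $K$, with the following property. If $d\ge2$, $n\ge3$ and $r_n=(d\log n)^{C_0}n^{-\eta/4}\le1$, then every $f\in\mathcal F_d$ satisfies*

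$$R(\hat f_{sp},f)\le r_n^2+Q(D^c),\qquad E\int|\hat f_{sp}-f|\le r_n+4dp.$$

*The same bounds hold under independence, with the copula density replaced by one in (1) and (3).* ■

**Remark 3.** *Take $\eta=2/5$, which gives the bandwidth order of Bouezmarni and Rombouts (2007).*

- *For fixed $d$ and $f$, we have $Q(D^c)\le4dp\sup f/\|f\|^2$. Hence $R=O((\log n)^{2C_0}n^{-1/5})$. We have not optimized this exponent, but it is free of $d$.*
- *The $L_1$ risk tends to zero uniformly over $\mathcal F_d$ if $d\to\infty$ and $n\ge d^{\,C}$ for a large constant $C$.*
- *Under independence, $Q(D^c)\le4p\sum_j\sup f_j/\|f_j\|^2=O(dp)$. So $n\ge d^{\,C}$ is then also enough for the relative MISE.*

## 5 Application

Model B of Bouezmarni and Rombouts (2007) has independent inverse Gaussian marginals. Their density is proportional to $x^{-3/2}\exp(-a_1/x-a_2x)$ with $a_1,a_2>0$. We check M1 and M2 with the identity

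$$(\log F')'(x)=m(t)-m'(t), \tag{4}$$

which follows from $F'(x)=e^{-t}m(t)$ and $dt/dx=-m(t)$.

As $x\to0$, integration by parts gives $m=a_1x^{-2}(1+O(x))$ and $t=a_1/x+O(|\log x|)$. Thus $m=a_1^{-1}t^2(1+O(t^{-1}\log t))$. Since $(\log F')'=a_1x^{-2}(1+O(x))$, identity (4) gives $m'/m=O(1/t)$. As $x\to\infty$, we have $m\sim a_2t$ and $(\log F')'\to-a_2$, so $tm'/m\to1$. The law therefore belongs to $\mathcal M(2,K_0)$ for some $K_0$.

For any $K>K_0$, consistency in relative MISE over $\mathcal M(2,K)$ requires the sample sizes in Table 1. The three lower bounds already hold in a shrinking neighbourhood of the inverse Gaussian law.

Table 1: Required sample size for $\kappa=2$, as $d\to\infty$.

| Copula | Leading term of $\log n$ |
|---|---|
| Independence | $O(\log d)$ |
| Gumbel-Hougaard | $\frac12d^\tau\{\log d/(1-\tau)\}^{1-\tau}$ |
| Gaussian | $3\rho d/4$ |
| Clayton | $d$ |

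The Clayton threshold is the same for every fixed $\theta>0$, however small. For the Gumbel-Hougaard copula, Kendall's tau is the power of $d$ in $\log n$.

## 6 Conclusion

A rate of convergence that is free of the dimension does not imply a moderate sample size. For three standard copulas with positive dependence and marginals in $\mathcal M(\kappa,K)$, consistency in relative MISE takes $\exp\{(1+o(1))L_d\}$ observations. No other kernel, bandwidth rule or estimator can lower this threshold, and neither can knowledge of the copula. The obstacle is a region of very small probability near the origin, which is why the $L_1$ error is unaffected. The width of the transition window and the case of general Gaussian correlation matrices are not treated here.

## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $n$ or $d$. Statements about marginals in $\mathcal M(\kappa,K)$ are uniform over that class. We write $T_j=-\log F_j(X^j)$, both under the sampling law and under $Q$.

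**Factor representation**

Let $Y_j=W+\xi_j$, where $W,\xi_1,\dots,\xi_d$ are independent and the $\xi_j$ have density $q$.

- For the Gaussian copula, $W\sim N(0,\rho)$ and $\xi_j\sim N(0,1-\rho)$.
- For the other two, $q(u)=\exp(u-e^u)$ and $W=-\log V$, where $V$ has Laplace transform $\varphi$ (Marshall and Olkin, 1988).

Put $\Lambda(y)=-\log P(Y_1>y)$ and $H(w)=-\log P(W>w)$. We may take $T_j=\Lambda(Y_j)$. The variable $H(W)$ is standard exponential.

In the Clayton case $V$ is gamma with shape $1/\theta$. In the Gumbel-Hougaard case it is positive stable, and

$$-\log P(V\le v)\sim\tau\alpha^{\alpha/\tau}v^{-\alpha/\tau}\qquad(v\to0)$$

by de Bruijn's Tauberian theorem (Bingham, Goldie, and Teugels, 1987, Theorem 4.12.9). This gives Table 2, where $\beta$ is defined by $\Lambda^\kappa/\Lambda'\sim cH^\beta$ at $+\infty$.

Table 2: The factor representation.

| | $\Lambda(y)$ | $H(w)$ as $w\to\infty$ | $\beta$ |
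|---|---|---|---|
| Gaussian | $-\log\Phi(-y)\sim y^2/2$ | $\sim w^2/(2\rho)$ | $\kappa-1/2$ |
| Clayton | $\theta^{-1}\log(1+e^y)$ | $w/\theta+\text{const}+o(1)$ | $\kappa$ |
| Gumbel-Hougaard | $e^{\alpha y}$ | $\sim\tau\alpha^{\alpha/\tau}e^{\alpha w/\tau}$ | $(\kappa-1)\tau$ |

In each case $\Lambda/\Lambda'$ is bounded on $y\le0$. Also $\liminf_{w\to\infty}\{H(w+\zeta)-H(w)\}>0$ for each $\zeta>0$, so for large $w$

$$P(w<W\le w+\zeta)\ge c_\zeta e^{-H(w)}. \tag{5}$$

The increasing function $\nu=(1+H)^\beta$ satisfies

$$\nu(w+u)\le C\nu(w)e^{Cu_+}\ \text{ for all }w,u,\qquad \lim_{w\to\infty}\frac{\nu(w+u)}{\nu(w)}=e^{\lambda u}. \tag{6}$$

Here $\lambda=\alpha(\kappa-1)$ for the Gumbel-Hougaard copula and $\lambda=0$ otherwise.

Let $\mu_j(y)=m_j(\Lambda(y))/\Lambda'(y)$, which is $|dy_j/dx_j|$. Then

$$f(x)=E\prod_jq(y_j-W)\mu_j(y_j).$$

For marginals in $\mathcal M(\kappa,K)$ there are constants $k_j\in[c,C]$ such that

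$$\mu_j\le C\nu\ \text{ on }\mathbb R,\qquad \mu_j(y)/\nu(y)\to k_j\ \text{ uniformly as }y\to\infty. \tag{7}$$

By (6) and (7), $\sup f\le C^dE\nu(W)^d<\infty$.

Let $W'$ be an independent copy of $W$, and define

$$B_j(w,w')=\int q(y-w)q(y-w')\mu_j(y)\,dy.$$

Squaring $f$ and changing variables gives $\|f\|^2=E\prod_jB_j(W,W')$. It also shows that $Q$ can be generated in two steps:

1. Draw $(W,W')$ from its original law reweighted by $\prod_jB_j(W,W')/\|f\|^2$.
2. Draw the $Y_j$ independently with densities $q(y-W)q(y-W')\mu_j(y)/B_j(W,W')$.

This description is valid for any marginals with $\|f\|<\infty$.

**Lemma 1. Location of $\int f^2$**

*For each $\delta\in(0,1)$ there is $a>0$ such that, uniformly over $\mathcal F_d$, the following events have $Q$-probability tending to one:*

*(i) $d^{-2}\le T_j\le(1+\delta)L_d$ for all $j$;*

*(ii) $T_j\ge(1-\delta)L_d$ for at least $d^{\,a}$ indices $j$.*

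*Moreover, $\|f\|^2\ge\exp(cd\log d)$ for large $d$.*

*Proof.* Dividing $\mu_j$ by $k_j$ leaves $Q$ unchanged and changes $\|f\|^2$ by a factor $e^{O(d)}$. We may therefore take $k_j=1$.

*Step 1: the factor.* Let $c_0=\int q(u)^2e^{\lambda u}du$. By (6), (7) and dominated convergence, $B_j(w,w)\le C\nu(w)$ for all $w$, and

$$B_j(w,w')/\nu(w)\to c_0\qquad\text{as }w\to\infty,\ w'-w\to0. \tag{8}$$

Put $s=\beta d/2$ and define $w_d$ by $H(w_d)=s$, so that $\nu(w_d)^d=(1+s)^{2s}$. Restrict $W$ and $W'$ to $(w_d,w_d+\zeta]$ and apply (5) and (8). Since $\zeta$ can be arbitrarily small,

$$E\prod_jB_j(W,W')\ge c_0^d(s/e)^{2s}e^{-o(d)}. \tag{9}$$

This proves the last assertion of the lemma.

Write $S=H(W)$ and $\Pi(W)=\prod_jB_j(W,W)^{1/2}$. The bounds on $B_j(w,w)$ give

$$\Pi(W)\le\begin{cases}c_0^{d/2}e^{o(d)}(1+S)^s&\text{if }S\ge\sqrt d,\\ C^dd^{\,s/2}&\text{if }S<\sqrt d.\end{cases}$$

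For large $d$ the second bound is less than $c_0^{d/2}(s/e)^se^{-d}$. If $G$ is gamma with shape $s+1$ and scale one, then for any Borel set $I\subset[0,\infty)$

$$E[(1+S)^s;\,S\in I]=e\,\Gamma(s+1)P(G-1\in I).$$

Stirling's formula and Chernoff's bound for $G$ now give, for every $\varepsilon>0$,

$$E\,\Pi(W)\le c_0^{d/2}(s/e)^se^{o(d)},\qquad E[\Pi(W);\,|S-s|>\varepsilon s]\le c_0^{d/2}(s/e)^se^{-c_\varepsilon d+o(d)}.$$

By the Cauchy-Schwarz inequality, $\prod_jB_j(W,W')\le\Pi(W)\Pi(W')$. Multiply the last two bounds and divide by (9). This shows that $H(W)/s\to1$ in $Q$-probability. By symmetry the same holds for $W'$.

*Step 2: the coordinates.* As a function of $y$, the product $q(y-W)q(y-W')$ is proportional to $q(y-\bar W)^2$. Here $\bar W=(W+W')/2$ in the Gaussian case, and $2e^{-\bar W}=e^{-W}+e^{-W'}$ otherwise. Since $\bar W$ lies between $W$ and $W'$, we have $H(\bar W)/s\to1$ in $Q$-probability.

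Condition on $(W,W')$ with $\bar W$ large. The variables $\xi_j^*=Y_j-\bar W$ are independent. By (6)–(8), their densities are at most $Cq(u)^2e^{Cu_+}$ everywhere and at least $cq(u)^2$ on $u\ge0$. In particular, $\max_j|\xi_j^*|\le2\log d$ with probability tending to one.

In the Gaussian and Clayton cases $\bar W\ge c\sqrt d$ with probability tending to one, so $Y_j/\bar W\to1$ uniformly in $j$. By Table 2, $\Lambda\sim\rho H$ in the first case and $\Lambda\sim H$ in the second. Since $L_d$ equals $\rho s$ and $s$ respectively, $\max_j|T_j/L_d-1|\to0$ in probability. This gives (i) and (ii).

In the Gumbel-Hougaard case, Table 2 gives $e^{\alpha\bar W}=(1+o_Q(1))\alpha^{-\alpha}\{(\kappa-1)d/2\}^\tau$. With $G_j=2e^{\xi_j^*}$ it follows that

$$T_j=e^{\alpha\bar W}e^{\alpha\xi_j^*}=(1+o_Q(1))\,L_d\,(G_j/\log d)^\alpha,$$

where the $o_Q(1)$ term is the same for all $j$. The density bounds show that, conditionally and for $z\ge2$,

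$$ce^{-z}\le Q(G_j>z\mid W,W')\le Cz^Ce^{-z}.$$

Fix a small $\varepsilon>0$. By a union bound, $\max_jG_j\le(1+\varepsilon)\log d$ with probability tending to one. The number of $G_j$ above $(1-\varepsilon)\log d$ is a sum of independent indicators with mean at least $cd^{\,\varepsilon}$. By Chebyshev's inequality it exceeds $d^{\,\varepsilon/2}$ with probability tending to one. Finally, $\bar W\ge0$ and $\xi_j^*\ge-2\log d$ imply $T_j\ge d^{-2}$. Taking $\varepsilon$ small in terms of $\delta$ proves (i) and (ii). ■

The next lemma is a form of Le Cam's two-point method (see Tsybakov, 2009, Chapter 2). It holds for any sequence of copula densities.

**Lemma 2. Perturbation below the range of the data**

*Let $f^0$ have all marginals equal to $F_0$, with $\|f^0\|<\infty$, and let $Q$ correspond to $f^0$. Let $0<\varepsilon\le1/2$. Let $\psi$ be continuous, with $|\psi|\le1$, $\psi=0$ on $(0,t_0]$ and $\int\psi/m_0=0$. Define marginals $F_\pm$ by*

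$$1/m_\pm=(1\pm\varepsilon\psi)/m_0.$$

*Here $\varepsilon$, $\psi$ and $t_0$ may depend on $d$. Suppose that, along a sequence of dimensions,*

$$nde^{-t_0}\to0\qquad\text{and}\qquad E_Q\exp\Big\{\varepsilon^2\sum_j\psi(T_j)^2\Big\}\to\infty. \tag{10}$$

*Then there is a density $f^1$, with the same copula and with each marginal equal to $F_+$ or $F_-$, such that $\inf_{\hat f}\max_{k=0,1}R(\hat f,f^k)\to1$.*

*Proof.* The sampling density $g$ of $(T_1,\dots,T_d)$ depends only on the copula. By (2),

$$\|f\|^2=\int g(t)^2\prod_jm_j(t_j)\,dt.$$

We also have

$$\frac{m_++m_-}{2}=\frac{m_0}{1-\varepsilon^2\psi^2}\ge m_0e^{\varepsilon^2\psi^2}.$$

Hence the average of $\|f\|^2/\|f^0\|^2$ over the $2^d$ choices of signs is at least the expectation in (10). Some choice $f^1$ therefore has $r=\|f^1\|/\|f^0\|\to\infty$. Its norm is finite because $m_\pm\le2m_0$.

Since $\int\psi/m_0=0$, the maps $x(t)$ in (2) for $F_0$, $F_+$ and $F_-$ agree on $t\le t_0$. Generate both samples from the same variables $T_i^j$, each of which is standard exponential. The samples then coincide with probability at least $1-nde^{-t_0}$.

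Suppose $R(\hat f,f^0)\le1$. By Markov's inequality, $\|\hat f\|\le(1+\sqrt r)\|f^0\|$ with probability at least $1-1/r$ under $f^0$. Therefore

$$R(\hat f,f^1)\ge\Big(1-\frac1r-nde^{-t_0}\Big)\Big(1-\frac{1+\sqrt r}{r}\Big)^2\longrightarrow1.$$

The zero estimator shows that the infimum is at most one. ■

**Proof of Proposition 1**

A marginal $F_0$ as in the statement always exists; take $h=0$. Fix two smooth nonnegative functions. The first, $\psi_1$, is supported in $[1-\delta/2,2]$ and equals one on $[1-\delta/4,1+\delta/4]$. The second, $\psi_2$, is nonzero and supported in $[2,3]$. Put

$$\psi(t)=c_1\{\psi_1(t/L_d)-\lambda_d\psi_2(t/L_d)\},$$

where $\lambda_d$ is chosen so that $\int\psi/m_0=0$. Since $m_0(t)$ is of order $t^\kappa$ for $t\ge1$, the sequence $\lambda_d$ is bounded. So $|\psi|\le1$ for a small constant $c_1$. Take $\varepsilon=(\log d)^{-2}$ and $t_0=(1-\delta/2)L_d$.

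The marginals $F_\pm$ have $h_\pm=h_0-\log(1\pm\varepsilon\psi)$. Both $h_\pm-h_0$ and $t(h_\pm-h_0)'$ are $O(\varepsilon)$, and both vanish for $t>3L_d$. For $t\le3L_d$ we have $1/\log(e+t)\ge c/\log d$, which is of larger order than $\varepsilon$. Since $K_0<K$, it follows that $F_\pm\in\mathcal M(\kappa,K)$ for large $d$.

Next, $nde^{-t_0}\le de^{-\delta L_d/2}\to0$. By Lemma 1 applied with $\delta/4$, we have $\sum_j\psi(T_j)^2\ge c_1^2d^{\,a}$ with $Q$-probability tending to one. As $\varepsilon^2d^{\,a}\to\infty$, condition (10) holds, and Lemma 2 applies. ■

**Proof of Proposition 2**

We use Proposition 4, which is proved below, and assume without loss of generality that $\delta<1$. Since $\log n\ge L_d\ge cd^{\,\tau}$, we have $d\log n\le(\log n)^C$. The quantity $n^{\eta/4}=\exp\{\log n/(4\log\log n)\}$ exceeds every power of $\log n$. Hence $r_n\to0$.

For large $d$,

$$-\log(2p)=(1-o(1))\log n\ge(1+\delta/2)L_d\qquad\text{and}\qquad2p\le1-\exp(-d^{-2}).$$

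So $D$ contains event (i) of Lemma 1, applied with $\delta/2$. Thus $Q(D^c)\to0$ uniformly over $\mathcal F_d$. ■

**Proof of Proposition 3**

Write $\mu$ and $B$ for the common functions $\mu_j$ and $B_j$. The bound on the hazard rate gives $m_0(t)=O(t)$ as $t\to0$, so $\mu$ is bounded on $y\le0$. Therefore

$$N(\omega)=\sup_{v\le\omega}\int_v^{v+1}\mu(y)\,dy$$

is finite and nondecreasing.

We now use the positivity of the data. The integral $\int_0^\infty dy/\mu(y)$ equals $x(\Lambda(0))$, so it is finite. By the Cauchy-Schwarz inequality, $\sum_{k\ge0}1/N(k)<\infty$. By monotonicity, $N(\omega)/\omega\to\infty$. Put

$$q_0=\min_{[-1,1]}q^2,\qquad q_1=\sum_{k\in\mathbb Z}\max_{[k,k+1]}q^2,\qquad A=4eq_1/q_0>2.$$

There are arbitrarily large $\omega$ with $N(A\omega)\ge AN(\omega)$. Otherwise $N(\omega)/\omega$ would stay bounded along a geometric sequence. For each such $\omega$ take $d=\lceil3H(A\omega)\rceil$ and $t_0=\Lambda(\omega)$. Choose $v\in(\omega,A\omega]$ with $\int_v^{v+1}\mu\ge AN(\omega)/2$. Then

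$$B(w,w')\ge2eq_1N(\omega)\qquad\text{for }w,w'\in[v,v+1].$$

Together with (5), this gives

$$Q\{B(W,W')\le2q_1N(\omega)\}\le\frac{e^{-d}}{P(v<W\le v+1)^2}\le Ce^{2H(A\omega)-d}\to0.$$

On the other hand, the Cauchy-Schwarz inequality and a partition into unit intervals show that, for all $w$ and $w'$,

$$\int_{-\infty}^{\omega}q(y-w)q(y-w')\mu(y)\,dy\le q_1N(\omega).$$

So on the event $B(W,W')>2q_1N(\omega)$, each $Y_j$ exceeds $\omega$ with conditional probability at least $1/2$. The $Y_j$ are conditionally independent. Hence at least $d/3$ of the $T_j$ exceed $t_0$, with $Q$-probability tending to one.

By Table 2, $t_0/d$ has a positive limit in the Gaussian and Clayton cases. In the Gumbel-Hougaard case $t_0$ is of order $d^{\,\tau/A}$. None of these constants depends on $F_0$. Thus $nde^{-t_0}\to0$ if the constant $c$ in the statement is small enough.

Finally, let $\psi(t)=\chi(x(t)/x(t_0))$. Here $\chi$ is smooth and supported in $(0,1)$, with $|\chi|\le1$ and $\chi(1-z)=-\chi(z)$. Then $\int\psi/m_0=x(t_0)\int\chi=0$. Take $\chi^2=1$ on $(0,1)$ outside small neighbourhoods of $0$, $1/2$ and $1$. Since $Q$ has a density, for each large $d$ these neighbourhoods can be chosen so that $\sum_j\psi(T_j)^2\ge d/3$ with $Q$-probability at least $1/2$. Condition (10) follows, and Lemma 2 applies. ■

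**Proof of Proposition 4**

Put $\ell=\log n$ and $\Delta=d\ell\ge2$. Constant factors are absorbed in powers of $\Delta$. The constants $C$ below do not depend on $C_0$, which is chosen last. The hypothesis says that $n^\eta\ge\Delta^{4C_0}$. We may therefore assume that $n$ is large, $d\le n$ and $dp\le1$.

*Step 1: the copula.* For $\tau\in J$ and $u\in[1/(4n),1-1/(4n)]^d$ we claim that

$$\log\gamma_\tau(u)\le\Delta^C,\qquad|\partial_\tau\log\gamma_\tau(u)|\le\Delta^C,\qquad u_j(1-u_j)|\partial_{u_j}\log\gamma_\tau(u)|\le\Delta^C. \tag{11}$$

For the Gaussian copula with correlation matrix $\Sigma$ and $z_j=\Phi^{-1}(u_j)$,

$$2\log\gamma_\tau=-\log\det\Sigma-z^\top(\Sigma^{-1}-I)z.$$

The eigenvalues of $\Sigma$ lie in $[1-\rho,d]$. Also $z_j^2\le C\ell$ and $u_j(1-u_j)\le C\Phi'(z_j)$. Differentiation gives (11).

For the Clayton copula,

$$\gamma_\tau=S^{-d-1/\theta}\prod_{k<d}(1+k\theta)\prod_ju_j^{-\theta-1},\qquad S=1+\sum_j(u_j^{-\theta}-1).$$

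Here (11) follows by differentiation from $\max_ju_j^{-\theta}\le S\le d\max_ju_j^{-\theta}$.

For the Gumbel-Hougaard copula, put $t_j=-\log u_j$ and $S=\sum_jt_j^{1/\alpha}$. Differentiating $\varphi$ repeatedly (compare Hofert, Mächler, and McNeil, 2012) gives

$$\gamma_\tau=e^{-S^\alpha}\sum_{k=1}^da_{d,k}S^{\alpha k-d}\prod_j\frac{t_j^{1/\alpha-1}}{\alpha u_j}.$$

The coefficients satisfy $a_{1,1}=\alpha$ and $a_{i+1,k}=\alpha a_{i,k-1}+(i-\alpha k)a_{i,k}$, with $a_{i,k}=0$ unless $1\le k\le i$. So $a_{d,k}$ is a sum of at most $2^d$ products of $d$ factors. Each factor lies in $[c,d]$ and has a bounded logarithmic derivative in $\alpha$. In addition,

$$|\log S|+|\partial_\alpha\log S|\le C\ell,\qquad S^\alpha\le C\Delta,\qquad t_j|\partial_{t_j}\log S|\le C,\qquad1-u_j\le t_j.$$

The logarithmic derivative of a sum of positive terms is a weighted average of those of the terms, so (11) follows.

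Since $\hat f_j\le1/b\le n$, (11) shows that $\hat f_{sp}\le\exp(\Delta^C)$ for every sample. By definition, $\hat f_{sp}$ vanishes outside $[0,n]^d$.

*Step 2: the marginal bias.* Let $x$ satisfy $p/2\le F_j(x)\le1-p/2$. By (2) and M1,

$$\ell^{-C}\le x\le C\ell\le n,\qquad f_j(x)\ge cp,\qquad\sup f_j\le C.$$

In particular $[0,n]^d$ has probability at least $1/2$, so $\|f\|^2\ge n^{-d}/4$.

By (4) and M1, both $|dt/dx|$ and $|(\log f_j)'|$ are at most $C(1+t)^\kappa$. Hence $\log f_j$ is $C\ell^\kappa$-Lipschitz within distance $c\ell^{-\kappa}$ of $x$.

We have $E\hat f_j(x)=Ef_j(G)$, where $G$ is gamma with scale $b$, mean $x+b$ and variance $v=bx+b^2$. It satisfies $P(|G-EG|>\sqrt{2vy}+by)\le2e^{-y}$ for $y>0$ (Boucheron, Lugosi, and Massart, 2013, Section 2.4). Thus $|G-x|\le C\ell\sqrt b$ except with probability $2n^{-2}$, and

$$|E\hat f_j(x)/f_j(x)-1|\le C\ell^{\kappa+1}\sqrt b+Cn^{-2}/p\le\Delta^Cn^{-\eta/2}. \tag{12}$$

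*Step 3: the random errors.* For $0<z\le1$, an average of $n$ independent variables in $[0,M]$ with mean $a$ deviates from $a$ by more than $za$ with probability at most $2\exp\{-nz^2a/(3M)\}$. By Stirling's bound, the gamma kernel is at most $(2\pi xb)^{-1/2}$. Since $np\sqrt b=n^{\eta/2}$, for $x$ as in Step 2 we obtain

$$P\big(|\hat f_j(x)/E\hat f_j(x)-1|>z\big)\le2\exp(-z^2n^{\eta/2}\Delta^{-C}),$$

$$P\big(|F_{nj}(x)-F_j(x)|>zF_j(x)(1-F_j(x))\big)\le2\exp(-cz^2n^\eta).$$

The inequality of Hoeffding (1963) for U-statistics gives $P(|\hat\tau-\tau|>z)\le2\exp(-cz^2n)$.

*Step 4: integration.* Take $z=\Delta^{C_1}n^{-\eta/4}$ and $\pi_n=\exp(-\Delta^{C_1})$. We choose $C_1$ large, and then $C_0$ much larger than $C_1$. Fix $x\in(0,\infty)^d$.

Suppose first that $p/2\le F_j(x_j)\le1-p/2$ for all $j$. Outside an event of probability at most $\pi_n$, none of the $2d+1$ deviations in Step 3 occurs. By (11), (12) and the mean value theorem, the logarithm of the right side of (3) then differs from $\log f(x)$ by at most $\Delta^Cz\le r_n/4$. So $\hat f_{sp}(x)$ is either zero or within $r_nf(x)/2$ of $f(x)$. If $x\in D$, the trimming is inactive and the second alternative holds.

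For any other $x$, Chernoff's bound shows that $\hat f_{sp}(x)=0$ except with probability $e^{-cnp}\le\pi_n$.

Thus, for every $x$ and outside an event of probability at most $\pi_n$,

$$|\hat f_{sp}(x)-f(x)|\le f(x)\big\{\tfrac12r_n1_D(x)+1_{D^c}(x)\big\}.$$

On the exceptional event we use the deterministic bound of Step 1. Integrating over $x$ gives

$$R(\hat f_{sp},f)\le\tfrac14r_n^2+Q(D^c)+\pi_n\{1+4n^{2d}\exp(2\Delta^C)\},$$

$$E\int|\hat f_{sp}-f|\le\tfrac12r_n+4dp+\pi_n\{1+n^d\exp(\Delta^C)\}.$$

For large $C_1$, both remainders are at most $1/(2n)\le r_n^2/2$. Under independence (11) is trivial and the rest of the proof is unchanged. ■

**Proof of Remark 2**

Let $f^0$ be the density (1) with all marginals $F_0$, and let $Q$ correspond to $f^0$. Choose a smooth function $\chi$ with values in $[0,1]$ and compact support in $(0,1)^d$. We require $\chi(F_0(x_1),\dots,F_0(x_d))=1$ with $Q$-probability at least $1-1/d$. The function $k=\chi\gamma_\tau/2$ has total mass $a\le1/2$ and marginals $k_j\le1/2$. Hence

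$$\tilde\gamma(u)=k(u)+(1-a)^{1-d}\prod_j(1-k_j(u_j))$$

is a copula density, positive and smooth on $[0,1]^d$.

Let $\tilde f^0$ have copula density $\tilde\gamma$ and marginals $F_0$. The second term of $\tilde\gamma$ is at most $2^d$, so its contribution to $\tilde f^0$ has norm at most $C^d$. By the last assertion of Lemma 1, this is $o(\|f^0\|)$. Therefore $\|2\tilde f^0-f^0\|=o(\|f^0\|)$, and the total variation distance between the two measures $Q$ tends to zero. Events (i) and (ii) of Lemma 1 thus keep probability tending to one. The proof of Proposition 1 now applies to $\tilde\gamma$ without change. ■
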